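# Pre-Warming without History for Hawkes Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A keep-alive cache pays for the time an application spends in memory and for its cold starts. Existing theory for Hawkes arrivals treats loading as free and instantaneous, and its history-independent policies never pre-warm. We remove both restrictions. Requests form a subcritical linear Hawkes process with any number of types and arbitrary known nonnegative kernels. The application has one instance, and each load costs money, takes time, and cannot be aborted.

We let each request schedule random pings, without regard to any other request. An ordinary time-to-live policy, run on the invocations and pings together, then has expected cost at most 8 times that of the optimal history-dependent policy. With one counter per component, the same pings give a factor of 12 for inclusive hierarchies of any shape and depth, provided no component takes longer to load than one it requires.

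When loading is free and instantaneous, a history-independent policy achieves a factor of about 1.4777. This is best possible among history-independent policies that react only to the application's invocations and their direct triggers. In the same setting, policies that see only a bounded number of recent requests have no constant guarantee.

## 1 Introduction

Serverless platforms have two ways to avoid a cold start. They can keep an application in memory after it has run, or they can pre-warm it before it is needed. The second requires a prediction, and the evidence often lies in other applications. An upload triggers a transcoding job, which later triggers an indexing job. Multivariate Hawkes processes, or Hawkes networks, are a standard model of such cascades.

Narayana and Kash [2023] showed that it is optimal to cache an application exactly when its hazard rate exceeds the ratio of the memory cost to the cold start cost. This rule depends on the whole history, so they also studied history-independent time-to-live (TTL) policies. For one application with an exponential kernel, pre-warming never helps and a TTL is a 2-approximation. They point out that their model ignores the time and cost of loading, attribute much of the gain of a production policy to pre-warming, and leave hierarchies of caches to future work.

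Once pre-warming matters, neither of their policies is adequate. The hazard rate rule may load and evict arbitrarily often, and it starts each load at the moment the load should already be finished. The optimal policy instead solves a control problem whose state is the past of the entire network. A TTL, for its part, cannot anticipate anything.

We show that a constant-factor solution needs no processing of the history. Each request schedules a random set of *pings*, from a distribution that depends only on its type. The platform treats a ping like an invocation and applies a fixed TTL. The expected cost is at most 8 times the optimum, and at most 3 times if loads have a cost but take no time (Theorem 4). We assume known parameters, a single instance, and loads that cannot be aborted. The constant does not depend on the number of types, the kernels, the distance to criticality, the costs, or the loading time.

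The main difficulty is the loading time. A burst of invocations causes only one cold start, so the expected number of invocations is the wrong forecast. The probability that a burst begins is more relevant, but it is not a sum over past requests, so they cannot act on it separately. We identify a subset of the invocations, the *pioneers*, that contains the start of every burst and whose forecast is exactly such a sum (Lemma 1).

The same pings handle inclusive hierarchies, such as shared container layers or storage tiers. If no component takes longer to load than one it requires, a policy with one counter per component is within a factor of 12 of optimal at every depth (Theorem 5).

Finally, we return to free and instantaneous loading. Here history independence costs at most a factor of about 1.4777, which is exact when only invocations and their direct triggers may act (Theorem 6). It is essential that timers accumulate instead of being reset: no policy based on the last $k$ requests of each type has a constant guarantee, for any $k$ (Theorem 7).

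## 2 Related Work

Our starting point is the model of Narayana and Kash [2023]. Their later work learns and prices TTLs for individual customers [Narayana and Kash, 2026]. Panigrahy et al. [2022] and Carrasco et al. [2024] study hazard rate rules for caches of fixed size with free prefetching. Sui et al. [2027] apply a threshold rule to learned forecasts. They stress that the probability of an invocation matters more than the count, and note that their cost model omits pre-warming delay and switching costs. We include both.

Systems pre-warm using histograms [Shahrad et al., 2020], learned workflow models [Zhou et al., 2023], and shared layers [Yu et al., 2024]. Sending dummy requests to keep a cache warm is also established practice [Khailo, 2026]. Our results say how to time such requests to obtain a guarantee against the optimal policy.

Acting on fictitious demands, inflated by the ratio of the late price to the early price, is the idea of boosted sampling [Gupta et al., 2004]; see also Garg et al. [2008]. We adapt it to continuous time, self-exciting demand, and delayed actions. Our accounting for the TTL is that of ski rental [Karlin et al., 1994]. With instantaneous loads, one application can also be treated as a two-state metrical task system [Borodin et al., 1992] driven by the hazard rate, which gives a history-dependent constant-factor policy. In inventory control, Levi and Shi [2013] handle setup costs and lead times by balancing conditional expected costs, again using the history.

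Caching with dependencies has been studied for fixed capacity and adversarial requests, with competitive ratios that grow with the height or the capacity [Bienkowski et al., 2017, Dallot et al., 2024]. Our policy for hierarchies borrows counters from the first of these works and credits from the Landlord algorithm [Young, 2002].

## 3 Model

We describe the arrivals, then policies and their costs, and then the policies we regard as history independent.

**Arrivals.** There are finitely many request types. Type $i$ has an integrable baseline $\nu_i\ge0$ on $[0,\infty)$. Each ordered pair of types has a kernel $\mu_{ji}\ge0$ on $(0,\infty)$, and the matrix $(\int\mu_{ji})$ has spectral radius less than 1.

We use the branching description of Hawkes and Oakes [1974]. A request $q$ of type $j$ at time $t_q$ independently produces children of type $i$ as a Poisson process with rate $\lambda_{qi}(t)=\mu_{ji}(t-t_q)$. We treat the baseline as one more request, the *root*, with $t_q=-\infty$ and $\lambda_{qi}=\nu_i$. The hazard rate of type $i$ is then
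$$\lambda_i(t)=\sum_{q:\,t_q<t}\lambda_{qi}(t).$$

The expected number of requests is finite, and we compare total expected costs. This covers constant baselines over an arbitrarily long horizon. The parameters are known, and the cache does not affect the arrivals. A request is an *invocation* of our application if its type lies in a given set $I$.

**Cache Policy.** Loading takes time $D\ge0$ and cannot be aborted. A policy chooses the set $R\subset\mathbb R$ of times at which the application occupies memory. This set must contain every invocation. It is a union of $n(R)<\infty$ disjoint closed intervals, called *windows*, each of length at least $D$. The first $D$ units of a window are spent loading.

For every $s$, the set $R\cap(-\infty,s)$ must be determined by the requests before $s$ and by independent randomness. A policy may use requests of all types, and may know which request triggered which.

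**Cost of a Cache Policy.** A window $[b,e]$ is a *cold start* if an invocation arrives in $[b,b+D]$. An invocation at time $r$ in this window *waits* for $(b+D-r)_+$. There are four nonnegative costs:

- $c_p>0$ per unit of time in memory;
- $c_l$ per load;
- $c_{cs}$ per cold start;
- $c_w$ per unit of time that an invocation waits.

Let $\mathrm{pen}(R)$ be the total of the last two. Then
$$\mathrm{cost}(R)=c_p|R|+c_l\,n(R)+\mathrm{pen}(R),$$
and $\mathrm{OPT}$ is the infimum of the expected cost over all policies.

The full price of a load is $\ell=c_l+c_pD$. Sections 4 and 5 assume $\ell>0$, and we write $\kappa=c_pD/\ell\in[0,1]$. Section 6 treats $\ell=0$, which is the cost model of Narayana and Kash [2023].

**History Independence.** In a *history-independent* policy, each request $q$ independently draws a random subset of $[t_q,\infty)$, its *reservation*. The law of this set, measured from $t_q$, depends only on the type of $q$. The root also draws a reservation, and $R$ is the union of all reservations.

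A TTL is the special case in which every invocation reserves an interval of fixed length. The platform stores pending timers, but the reservation made for a request never depends on any other request.

## 4 Near-Optimal Pre-Warming Policies

We first construct a forecast that is additive over past requests. We then use it to define pings and to bound the cost of a TTL policy that receives them. All proofs are in the Appendix.

### 4.1 Pioneers and Pings

Consider a request arriving at or after time $s$, and take its earliest ancestor, possibly itself, that arrives at or after $s$. This ancestor and all its descendants form the request's *branch at $s$*. An invocation at time $r$ is a **pioneer** if it is the first invocation of its branch at $r-D$.

Now consider a request of type $i$ together with its descendants. Let $F_i$ be the possibly defective law of the delay until the first invocation among them. Thus $F_i$ is a point mass at 0 if $i\in I$. Let $M_i(u)$ be the expected number of invocations among them within delay $u$. For $s>t_q$, define
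$$y_q(s)=\sum_i\int_{[0,D]}\lambda_{qi}(s+D-u)\,F_i(du),\qquad
z_q(s)=\sum_i\int_0^D\lambda_{qi}(s+D-u)\,M_i(u)\,du,$$
and set both to zero for $s\le t_q$. Apart from the root, these functions depend only on the type of $q$ and on $s-t_q$. Put $y=\sum_qy_q$ and $z=\sum_qz_q$.

Each request $q$, including the root, independently schedules two Poisson processes of **pings**. Pings of the first kind have rate $c_{cs}\,y_q/\ell$, and pings of the second kind have rate $c_w\,z_q/\ell$. Pings have no children and incur no penalties.

The first kind can be sampled without computing $F_i$. Draw fictitious children of $q$ at $c_{cs}/\ell$ times the true rate, and simulate the cascade of each for time $D$. If the cascade reaches an invocation, schedule a ping $D$ before the first one, provided that this is after $t_q$.

**Lemma 1.** *Let $H(s)\ge0$ be a jointly measurable random process, which may use independent randomness.*

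*(a) An invocation at time $r$ with no invocation in $[r-D,r)$ is a pioneer.*

*(b) If $H(s)$ is determined by the requests and pings before $s$ and the times of the invocations before $s+D$, then*
$$\mathbb E\sum_{\text{pioneers }r}H(r-D)=\mathbb E\int H(s)\,y(s)\,ds.$$

*(c) If $H(s)$ is determined by the requests and pings before $s$, then*
$$\mathbb E\sum_{\text{invocations }r}\ \int_{r-D}^{r}H(s)\,ds=\mathbb E\int H(s)\,z(s)\,ds.$$

Part (b) says more than that $y$ is a forecast. Although $y(s)$ is known at time $s$, it remains the correct rate of pioneers at $s+D$ after all invocations in between have been revealed. This lets us disregard pioneers that share a cold start with an earlier invocation.

### 4.2 A TTL Policy with Pings

The next two lemmas convert between penalties and pings. The first bounds our penalties by the number of pings that find us unprepared.

**Lemma 2.** *Suppose $R$ contains $[r,r+D]$ for every invocation $r$. Let $U(s)\in\{0,1\}$ be determined by the requests and pings before $s$. Suppose that whenever $U(s)=0$, we have $[s-\epsilon,s+D]\subseteq R$ for some $\epsilon>0$. Then*
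$$\mathbb E\,\mathrm{pen}(R)\le\ell\;\mathbb E\sum_{\text{pings }s}U(s).$$

The second shows that a competing policy $R^*$, which does not see our pings, pays for every ping it is unprepared for. Call a ping at time $s$ *wasted* if $R^*\cap[s,s+D]=\emptyset$.

**Lemma 3.** *For every policy $R^*$,*
$$\ell\;\mathbb E\,\#\{\text{wasted pings}\}\le\mathbb E\,\mathrm{pen}(R^*).$$

The **pinged-TTL policy** reserves $[s,s+L]$ for every invocation or ping at time $s$, where
$$L=2D+c_l/c_p .$$
It is history independent. The following is our main result.

**Theorem 4.** *For every Hawkes network as in Section 3, and all costs and loading times with $\ell>0$, the pinged-TTL policy satisfies*
$$\mathbb E\,\mathrm{cost}(R)\le(3-\kappa)(1+3\kappa)\,\mathrm{OPT}\le8\,\mathrm{OPT}.$$
*When $D=0$, the factor is 3.*

The proof also determines the optimal cost, up to a constant, from a quantity that is easy to simulate.

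**Corollary 4.1.** *The memory cost $W=c_p|R|$ of the pinged-TTL policy satisfies*
$$\frac{\mathbb EW}{1+3\kappa}\le\mathrm{OPT}\le(3-\kappa)\,\mathbb EW.$$

The forecasts need not be exact.

**Corollary 4.2.** *If the functions $y_q$ and $z_q$ are replaced by fixed estimates that are pointwise within a factor $\rho\ge1$ of them, the expected cost is at most $8\rho^2\,\mathrm{OPT}$.*

## 5 Hierarchies of Caches

Let $V$ be a finite partially ordered set of *components*, where $u\preceq v$ means that $v$ requires $u$. Each component $v$ has its own four costs, loading time $D_v$, and set $I_v$ of invoking types. It also has the resulting constants $\ell_v>0$ and $\kappa_v$. We assume
$$I_v\subseteq I_u\quad\text{and}\quad D_v\le D_u\qquad\text{whenever }u\preceq v.\tag{1}$$
The second condition holds, for example, when there is a common loading time.

A policy chooses a set $R_v$ for each component, with $R_v\subseteq R_u$ whenever $u\preceq v$. It pays the sum of the components' costs. Functions sharing runtimes and libraries give a general partial order, an inclusive tree of caches gives a tree, and storage tiers with incremental costs give a chain.

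Separate TTLs need not be feasible here, since a cheap component may require an expensive one that is worth keeping only when many others use it. We therefore give each $v$ an account, initially empty, that holds at most $\ell_v$ units of credit. Each component receives its own independently drawn pings, as in Section 4.1. The **credit policy** works as follows.

1. A request fills the accounts of all components it invokes, and makes those components *active*.
2. A ping for $v$ deposits credit in the accounts of $\{u:u\preceq v\}$, in a fixed order. It stops when it has deposited $\ell_v$ in total or all these accounts are full. If they are all full, all these components become active.
3. An active component $u$ withdraws credit at rate $c_p(u)$ from the first nonempty account in $\{v:v\succeq u\}$. It becomes inactive when all these accounts are empty.

Let $A_v$ be the closed set of times at which $v$ is active. The policy sets $R_v=A_v+[0,D_v]$. Its pings are history independent, although its accounts are not.

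**Theorem 5.** *For every Hawkes network as in Section 3, and every hierarchy satisfying (1) with all $\ell_v>0$, the credit policy is feasible. Its expected cost is at most*
$$4\bigl(1+2\max_v\kappa_v\bigr)\,\mathrm{OPT}\le12\,\mathrm{OPT}.$$

## 6 Free and Instantaneous Loading

We now take one application with $c_l=D=0$ and $c_{cs}>0$. Since the number of windows no longer matters, a policy is any indicator $\pi(t)$ that is predictable from the requests and independent randomness. Let
$$\theta=c_p/c_{cs},\qquad x(t)=\frac1\theta\sum_{i\in I}\lambda_i(t).$$
The expected cost is
$$c_p\,\mathbb E\int\bigl[\pi(t)+x(t)(1-\pi(t))\bigr]dt.\tag{2}$$
Minimizing pointwise recovers the hazard rate rule, and $\mathrm{OPT}=c_p\,\mathbb E\int\min\{x(t),1\}\,dt$.

Let $a\approx0.4777$ be the positive solution of $a^2e^{a+1}=1$. In the **random threshold policy**, each request $q$, including the root, draws an exponential variable $E_q$ of mean 1 and reserves
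$$\Bigl\{t:\ a\sum_{i\in I}\lambda_{qi}(t)>\theta E_q\Bigr\}.$$
For the kernel $\alpha e^{-\beta t}$, this is one window of length $\beta^{-1}(\log(a\alpha/\theta)-\log E_q)_+$. The optimal window of Narayana and Kash [2023] contains the logarithm of a sum over the history. As in the Gumbel-max trick, independent noise lets a maximum of timers stand in for that sum.

Call a history-independent policy *local* if reservations are made only by the root, by invocations, and by types with a nonzero kernel into $I$. The random threshold policy is local.

**Theorem 6.** *Let $c_l=D=0$. For every Hawkes network as in Section 3, the random threshold policy has expected cost at most $(1+a)\,\mathrm{OPT}$. For every $K<1+a$, there are costs and a three-type network on which every local history-independent policy has expected cost greater than $K\cdot\mathrm{OPT}$.*

A reservation may remain pending while many later requests arrive. Policies that instead reset at each arrival, or truncate the history, can be arbitrarily bad even if they pre-warm.

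**Theorem 7.** *Let $c_l=D=0$. For all $k$ and $K$, there are costs and a two-type network with the following property. Any policy whose decision at time $t$ depends only on $t$, the times of the last $k$ requests of each type, and independent randomness has expected cost at least $K\cdot\mathrm{OPT}$.*

## 7 Conclusion

For Hawkes networks, a fixed TTL and independently scheduled pings solve the pre-warming problem to within a universal constant, even when loads are slow and costly. The same pings extend to inclusive hierarchies satisfying (1). We do not claim that the constants 8 and 12 are tight, and we have not evaluated the policies on traces. Natural next steps are abortable loads, multiple instances per application, and the question of whether non-local reservations can beat $1+a$ in the worst case.

## References

- M. Bienkowski, J. Marcinkowski, M. Pacut, S. Schmid, and A. Spyra. Online tree caching. *SPAA*, 2017. arXiv:1602.08563.
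- A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 1992.
- M. Carrasco, A. Ferragut, and F. Paganini. Optimal local storage policy based on stochastic intensities and its large scale behavior. arXiv:2412.00279, 2024.
- J. Dallot, A. Jafari Fesharaki, M. Pacut, and S. Schmid. Dependency-aware online caching. arXiv:2401.17146, 2024.
- N. Garg, A. Gupta, S. Leonardi, and P. Sankowski. Stochastic analyses for online combinatorial optimization problems. *SODA*, 2008.
- A. Gupta, M. Pál, R. Ravi, and A. Sinha. Boosted sampling: approximation algorithms for stochastic optimization. *STOC*, 2004.
- A. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *Journal of Applied Probability*, 1974.
- A. Karlin, M. Manasse, L. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.
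- M. Khailo. Keeping the cache warm pays: keepalive economics for agentic workloads. arXiv:2607.19214, 2026.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- R. Levi and C. Shi. Approximation algorithms for the stochastic lot-sizing problem with order lead times. *Operations Research*, 2013.
- S. Narayana and I. Kash. Keep-alive caching for the Hawkes process. *UAI*, 2023. arXiv:2309.03521.
- S. Narayana and I. Kash. Custom keep-alive cache policies. arXiv:2603.03091, 2026.
- N. Panigrahy, P. Nain, G. Neglia, and D. Towsley. A new upper bound on cache hit probability for non-anticipative caching policies. *ACM TOMPECS*, 2022.
- M. Shahrad et al. Serverless in the wild. *USENIX ATC*, 2020.
- Z. Sui, Y. Ma, C. Liu, L. Du, and T. Xia. Fusing zero-shot foundation model forecasts with arrival hazards for serverless keep-alive decisions. arXiv:2612.40401, 2027.
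- N. Young. On-line file caching. *Algorithmica*, 2002.
- H. Yu et al. RainbowCake: mitigating cold-starts in serverless with layer-wise container caching and sharing. *ASPLOS*, 2024.
- Z. Zhou, Y. Zhang, and C. Delimitrou. Aquatope: QoS-and-uncertainty-aware resource management for multi-stage serverless workflows. *ASPLOS*, 2023.

# Appendix

## A Omitted Proofs

We use the Mecke equation [Last and Penrose, 2017, Chapter 4]. If $\xi$ is a Poisson process with finite intensity measure $\Lambda$, and $f\ge0$ is measurable, then
$$\mathbb E\sum_{\omega\in\xi}f(\omega,\xi\setminus\{\omega\})=\int\mathbb E f(\omega,\xi)\,\Lambda(d\omega).$$
Almost surely there are finitely many requests and pings, and no two occur at the same time.

### Proof of Lemma 1

(a) The branch at $r-D$ lies in $[r-D,\infty)$. An earlier invocation in that branch would therefore lie in $[r-D,r)$.

(b) Fix a generation $g\ge0$, where the root is generation 0. Condition on the requests of generations at most $g$, on their pings, and on the independent randomness. Write $\mathbb E_g$ for this conditional expectation.

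For each child $q'$ of a request $q$ of generation $g$, let $\omega$ record $q$, the subtree rooted at $q'$, and all pings scheduled by that subtree. By the branching description, these records form a conditional Poisson process. Let $\Lambda$ be its intensity measure.

Let $\varphi(\omega)$ be the time of the first invocation in the subtree, or $\infty$ if there is none, and put $s(\omega)=\varphi(\omega)-D$. Call $\omega$ *relevant* if
$$t_q<s(\omega)\le t_{q'}.$$
This says exactly that the subtree is a branch at $s(\omega)$. So the relevant records of all generations are in bijection with the pioneers.

Removing a relevant $\omega$ changes no request or ping before $s(\omega)$. It also changes no invocation before $s(\omega)+D=\varphi(\omega)$. Hence it does not change $H(s(\omega))$, and the Mecke equation gives
$$\mathbb E_g\sum_{\omega\text{ relevant}}H(s(\omega))=\int_{\text{relevant}}\mathbb E_g[H(s)]\Big|_{s=s(\omega)}\,\Lambda(d\omega).$$

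Under $\Lambda$, a type-$i$ child of $q$ has time density $\lambda_{qi}$, and $u=\varphi-t_{q'}$ independently has law $F_i$. We have $t_{q'}=s+D-u$, and relevance means $u\le D$ and $s>t_q$. So the relevant records with parent $q$ have density $y_q(s)$ in $s$. The right side above is therefore
$$\sum_{q\text{ in generation }g}\int\mathbb E_g[H(s)]\,y_q(s)\,ds.$$
Take expectations and sum over $g$.

(c) The left side equals $\int\mathbb E[H(s)N_s]\,ds$, where $N_s$ counts the invocations in $[s,s+D]$. Fix $s$ and group these invocations by their branch at $s$, that is, by the records with $t_q<s\le t_{q'}$. Removing such a record does not change $H(s)$. A type-$i$ child at time $s+D-u$, with $0\le u\le D$, contributes $M_i(u)$ invocations on average. Applying the Mecke equation in each generation gives $\mathbb E[H(s)N_s]=\mathbb E[H(s)z(s)]$. ∎

We also record the corresponding identities for pings. Given all requests, the two kinds of pings are independent Poisson processes with rates $c_{cs}y/\ell$ and $c_wz/\ell$. So, if $H(s)\ge0$ does not depend on the pings at or after $s$, the Mecke equation gives
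$$\ell\,\mathbb E\sum_{\text{first kind}}H(s)=c_{cs}\,\mathbb E\int Hy,\qquad
\ell\,\mathbb E\sum_{\text{second kind}}H(s)=c_w\,\mathbb E\int Hz.\tag{3}$$

### Proof of Lemma 2

Suppose a window starts at $b$ and an invocation arrives at $r\in[b,b+D]$. We claim that $U=1$ on $[r-D,b]$. Any $s$ in this interval satisfies $s\le b\le s+D$. If $U(s)=0$, then $[s-\epsilon,b]\subseteq R$, contradicting the fact that a window starts at $b$.

The interval $[r-D,b]$ has length $b+D-r$. Hence every invocation waits at most $\int_{r-D}^rU$.

Next, let $r$ be the first invocation of a window that is a cold start. The claim gives $U(r-D)=1$. An invocation $r'\in[r-D,r)$ would give $[r',r]\subseteq R$, and so would be an earlier invocation of the same window. Thus there is none, and $r$ is a pioneer by Lemma 1(a). Therefore
$$\mathrm{pen}(R)\le c_{cs}\sum_{\text{pioneers }r}U(r-D)+c_w\sum_{\text{invocations }r}\int_{r-D}^rU(s)\,ds.$$
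Take expectations and apply Lemma 1(b), Lemma 1(c), and (3). ∎

### Proof of Lemma 3

Let $H_2(s)$ indicate that $R^*$ contains no interval of the form $(s-\epsilon,s)$. Let $H_1(s)$ indicate that $H_2(s)=1$ and that there is no invocation in $[s,s+D)$. Then $H_1$ satisfies the hypothesis of Lemma 1(b), and $H_2$ satisfies that of Lemma 1(c).

Since $R^*$ is closed and contains every invocation, a wasted ping has $H_1=H_2=1$. By (3) and Lemma 1,
$$\ell\,\mathbb E\,\#\{\text{wasted pings}\}\le c_{cs}\,\mathbb E\sum_{\text{pioneers }r}H_1(r-D)+c_w\,\mathbb E\sum_{\text{invocations }r}\int_{r-D}^rH_2(s)\,ds.$$

Let $r$ be an invocation, and let its window in $R^*$ start at $b$. If $H_1(r-D)=1$, then $b\ge r-D$, so the window is a cold start. Moreover $[b,r)$ contains no invocation, so $r$ is the first invocation of that window. The first sum is thus at most the number of cold starts of $R^*$.

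For the second sum, $H_2$ vanishes on $(b,r]$. Hence $\int_{r-D}^rH_2\le(b+D-r)_+$, which is the waiting time of $r$ under $R^*$. ∎

### Proof of Theorem 4 and its corollaries

Put $\tau=\ell/c_p$, so that $L=D+\tau$. Let $W=c_p|R|$.

*Our cost in terms of $W$.* Every window has length at least $\tau$, so $\ell\,n(R)\le W$. Since $c_l=(1-\kappa)\ell$, we get $c_l\,n(R)\le(1-\kappa)W$.

Let $U(s)$ indicate that there is no ping in $[s-\tau,s)$. A ping $s'$ in that interval reserves $[s',s'+L]\supseteq[s',s+D]$, so Lemma 2 applies. Pings with $U(s)=1$ are more than $\tau$ apart. Their intervals $[s,s+\tau]$ are therefore disjoint subsets of $R$, and
$$\ell\sum_{\text{pings }s}U(s)\le W.$$
Hence $\mathbb E\,\mathrm{pen}(R)\le\mathbb EW$. Adding the three parts of the cost gives
$$\mathbb E\,\mathrm{cost}(R)\le(3-\kappa)\,\mathbb EW.\tag{4}$$

*$W$ in terms of any other policy.* Fix a policy $R^*$. Every invocation, and every ping that is not wasted, lies in $R^*+[-D,0]$. The intervals reserved for them lie in $R^*+[-D,L]$. Thus
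$$W\le c_p|R^*|+c_p(D+L)\,n(R^*)+c_pL\cdot\#\{\text{wasted pings}\}.$$
Here $c_p(D+L)=c_l+3\kappa\ell$ and $c_pL=(1+\kappa)\ell$. Every window of $R^*$ has length at least $D$, so
$$\ell\,n(R^*)\le c_p|R^*|+c_l\,n(R^*).\tag{5}$$
Combining these with Lemma 3 gives
$$\mathbb EW\le(1+3\kappa)\,\mathbb E\bigl[c_p|R^*|+c_l\,n(R^*)\bigr]+(1+\kappa)\,\mathbb E\,\mathrm{pen}(R^*).$$
Taking the infimum over $R^*$,
$$\mathbb EW\le(1+3\kappa)\,\mathrm{OPT}.\tag{6}$$

Inequalities (4) and (6) give Corollary 4.1. They also give Theorem 4, because $(3-\kappa)(1+3\kappa)$ increases from 3 to 8 on $[0,1]$.

For Corollary 4.2, the proof of Lemma 1 uses only that each request draws its pings independently and places them after its own arrival. With estimated rates, the identities (3) hold up to a factor $\rho$ in each direction. So Lemmas 2 and 3, and with them (4) and (6), each lose at most a factor $\rho$. ∎

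### Proof of Theorem 5

*Feasibility.* Let $u\preceq v$. Whenever $v$ is made active, so is $u$. When $u$ becomes inactive, the accounts of all $v'\succeq v$ are empty, so $v$ is inactive too. Hence $A_v\subseteq A_u$, and (1) gives $R_v\subseteq R_u$. Every invocation of $v$ lies in $A_v$, and every window of $R_v$ has length at least $D_v$.

*Our cost in terms of credit.* Let $W$ now be the total credit deposited, and let $n_v$ count the times $v$ changes from inactive to active. Active components pay for their memory with credit, so
$$\sum_vc_p(v)|A_v|\le W.$$
The account of $v$ is empty at the start and whenever $v$ becomes inactive. It is full whenever $v$ becomes active. Therefore
$$\sum_v\ell_vn_v\le W.$$
Since $|R_v|\le|A_v|+D_vn_v$ and $n(R_v)\le n_v$, memory and loads together cost at most $2W$.

Let $U_v(s)$ indicate that $v$ is inactive immediately before $s$. If $U_v(s)=0$, then $[s-\epsilon,s+D_v]\subseteq R_v$ for some $\epsilon>0$. The process $U_v$ depends on earlier pings for all components. This does not affect Lemma 1, whose records may include all these pings, or the identities (3). So Lemma 2 applies to each $v$.

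A ping for $v$ with $U_v(s)=1$ either deposits the full amount $\ell_v$ or activates $v$. Consequently
$$\sum_v\ell_v\sum_{\text{pings }s\text{ for }v}U_v(s)\le W+\sum_v\ell_vn_v\le2W.$$
The expected cost of the credit policy is thus at most $4\,\mathbb EW$.

*Credit in terms of any other policy.* Fix a feasible policy $(R_v^*)$, and put $B_v=R_v^*+[-D_v,0]$. By (1), $B_v\subseteq B_u$ whenever $u\preceq v$. A ping for $v$ is wasted exactly when it lies outside $B_v$, and such a ping deposits at most $\ell_v$.

Every other deposit into an account $u$ occurs at a time in $B_u$. Indeed, it comes either from an invocation of $u$, or from a ping for some $v\succeq u$ at a time in $B_v\subseteq B_u$. Track this credit, first in first out, until the current interval of $B_u$ ends. There are two possibilities.

1. It is still in the account when the interval ends. This accounts for at most $\ell_u$ per interval, and $B_u$ has at most $n(R_u^*)$ intervals.
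2. It is withdrawn during the interval by some $u'\preceq u$. The withdrawal then occurs at a time in $B_u\subseteq B_{u'}$. All such withdrawals by $u'$ total at most $c_p(u')|B_{u'}|$.

It follows that
$$W\le\sum_v\Bigl(\ell_v\,\#\{\text{wasted pings for }v\}+\ell_v\,n(R_v^*)+c_p(v)|B_v|\Bigr).$$
We have $|B_v|\le|R_v^*|+D_v\,n(R_v^*)$ and $\ell_v+c_p(v)D_v=c_l(v)+2\kappa_v\ell_v$. Applying Lemma 3 and (5) to each component gives $\mathbb EW\le(1+2\max_v\kappa_v)\,\mathrm{OPT}$. ∎

### Proof of Theorem 6

*Upper bound.* Given the requests, time $t$ is unreserved with probability
$$\prod_q\exp\Bigl(-\frac a\theta\sum_{i\in I}\lambda_{qi}(t)\Bigr)=e^{-ax(t)}.$$
So the integrand of (2) has conditional mean $1+(x-1)e^{-ax}$, where $x=x(t)$.

- For $x\le1$, this is at most $1-(1-x)(1-ax)\le(1+a)x$.
- For $x\ge1$, it is maximized at $x=1+1/a$, where it equals $1+e^{-a-1}/a=1+a$.

In both cases it is at most $(1+a)\min\{x,1\}$.

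*The network for the lower bound.* Put $w=1+a$ and $b=1+1/a$, so that $ab=w$. Take small $\epsilon,\eta,\delta,\theta>0$ and large $T$. Let $m=b/\eta$, $c_p=\theta$, and $c_{cs}=1$.

There are three types $A,B,C$, with $I=\{C\}$. On $[0,T]$ the baselines are $\nu_A=\epsilon$ and $\nu_B=w\epsilon/\eta$. The baselines vanish otherwise. The only nonzero kernels are
$$\mu_{AB}=\frac m\delta\,\mathbf 1_{(0,\delta]},\qquad\mu_{BC}=\theta\eta\,\mathbf 1_{(0,1]}.$$
Thus $x(t)$ is $\eta$ times the number of $B$-requests in $[t-1,t)$.

A baseline $B$-request adds at most $\eta$ to $\int\min\{x,1\}$. The children of an $A$-request add at most $1+\delta$. Hence
$$\mathrm{OPT}\le\theta\epsilon T(w+1+\delta).\tag{7}$$

*Reduction to single families.* Fix a local policy, so that $A$-requests make no reservations, and fix $t\in[1,T]$. A *family* is a child of the root together with its descendants and their reservations. Families form a Poisson process. Let $X$ denote a family's contribution to $x(t)$.

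Let $\Gamma_1$ be the expected number of families that reserve $t$. Let $\Gamma_2$ be the expected sum of $X$ over the families that do not. For small $\epsilon$,
$$\Gamma_2\le\mathbb Ex(t)\le\epsilon(w+b)\le1.$$
Time $t$ is unreserved with some probability $Q\le e^{-\Gamma_1}$, and the Mecke equation gives $\mathbb E[x(t)(1-\pi(t))]=Q\,\Gamma_2$. The mean of the integrand in (2) is therefore
$$1-Q(1-\Gamma_2)\ge1-e^{-\Gamma_1-\Gamma_2}.\tag{8}$$

Give a family the score $Y=1$ if it reserves $t$, and $Y=X$ otherwise. The expected total score is $\Gamma_1+\Gamma_2$. Define $Y'$ in the same way, counting only reservations made by $B$-requests. Then
$$Y\ge Y'-X\,\mathbf 1\{\text{the family contains a }C\}.$$
We keep only the families that start in $(t-1,t)$. One with $N$ requests of type $B$ has $X\le\eta N$, and contains a $C$ with conditional probability at most $\theta\eta N$. So replacing $Y$ by $Y'$ overstates their expected total by at most
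$$\theta\eta^2\Bigl(\frac{w\epsilon}\eta+\epsilon(m^2+m)\Bigr)=O(\epsilon\theta).$$
Here and below, the implied constants are absolute.

*The total of $Y'$.* Let $p(u)$ be the probability that a $B$-request reserves the time $u$ after its arrival, and let $P=\eta^{-1}\int_0^1p$. Families started by a $B$-request contribute
$$\frac{w\epsilon}\eta\int_0^1\bigl[p(u)+\eta(1-p(u))\bigr]du=\epsilon w\bigl[1+(1-\eta)P\bigr].\tag{9}$$

Now consider an $A$-request at time $t-u$, with $\delta<u<1$. The numbers of its children that do and do not reserve $t$ are independent Poisson variables with means $\zeta$ and $m-\zeta$, where
$$\zeta=\zeta(u)=\frac m\delta\int_{u-\delta}^up.$$
Using $\zeta e^{-\zeta}\le1$, then $b-1=ae^{1+a}$ and $e^{v}\ge1+v$, we obtain
$$\begin{aligned}
\mathbb EY'&=1-e^{-\zeta}+\eta(m-\zeta)e^{-\zeta}\\
&\ge1+(b-1)e^{-\zeta}-\eta\\
&\ge1+a(2+a-\zeta)-\eta\;=\;w^2-a\zeta-\eta.
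\end{aligned}$$
Since $\int_\delta^1\zeta\le m\int_0^1p=bP$, these families contribute at least
$$\epsilon\bigl[(1-\delta)w^2-wP-\eta\bigr].\tag{10}$$

Take $\eta\le1/2$. If $P\ge8$, then (9) alone is at least $5\epsilon w>\epsilon w(w+1)$. If $P<8$, we add (9) and (10), and the terms in $P$ cancel up to $O(\epsilon\eta)$. In either case, uniformly over the policy and over $t$,
$$\Gamma_1+\Gamma_2\ge\epsilon\bigl[w(w+1)-O(\eta+\delta+\theta)\bigr].$$
Integrate (8) over $[1,T]$ and compare with (7). The ratio of the policy's expected cost to $\mathrm{OPT}$ is at least
$$\frac{T-1}T\cdot\frac{1-\exp\bigl(-\epsilon[w(w+1)-O(\eta+\delta+\theta)]\bigr)}{\epsilon(w+1+\delta)}.$$
This tends to $w=1+a$ as $\epsilon,\eta,\delta,\theta\to0$ and $T\to\infty$. ∎

### Proof of Theorem 7

Let $c_{cs}=1$ and $c_p=\theta=1/4$, and let $h>0$. Choose $S$ so large that a Poisson variable of mean $S$ is less than $k$ with probability at most $1/4$. Put $T=2(S+h)$.

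There are two types $B$ and $C$, with $I=\{C\}$. The only nonzero baseline and kernel are
$$\nu_B=\mathbf 1_{[0,T]},\qquad\mu_{BC}=\frac\theta h\,\mathbf 1_{(S,S+h]}.$$
Thus $x(t)$ is $1/h$ times the number of $B$-requests in $J_t=[t-S-h,\,t-S)$. Each $B$-request makes $x$ positive for time $h$, so $\mathrm{OPT}\le\theta hT$.

Fix $t\in[S+h,T]$. By the Mecke equation, $\mathbb E[x(t)(1-\pi(t))]$ is the probability that $\pi(t)=0$ after one extra $B$-request, with its children, is inserted uniformly in $J_t$. The insertion changes what the policy sees only if the new request has a child, or if fewer than $k$ requests of type $B$ arrive in $(t-S,t)$. Each of these events has probability at most $1/4$. Hence
$$\mathbb E\bigl[\pi(t)+x(t)(1-\pi(t))\bigr]\ge\Pr[\pi(t)=1]+\Pr[\pi(t)=0]-\tfrac12=\tfrac12.$$
By (2), the expected cost is at least $\theta T/4\ge\mathrm{OPT}/(4h)$. Take $h\le1/(4K)$. ∎
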